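# Metastability and Asymptotic Suboptimality of the Whittle Index Policy for Dynamic Content Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dynamic content caching model of Koley and Singh, in which a cache of hard capacity pays for each fetch and for the age-of-version of each copy it serves. They derived the Whittle index policy and inferred from simulations that it is optimal. We prove that it is not asymptotically optimal in general. In a specially constructed instance with finitely many content classes, the ratio of its cost to the optimum stays bounded away from one as the catalogue and the cache grow proportionally, with per-content rates fixed. The failure cannot be seen near the optimum. In every finite-class instance with a binding capacity and no class exactly at the admission threshold, the policy started at the relaxed optimum remains nearly optimal, with high probability, for a time exponential in the catalogue size. In our instance, this behaviour nevertheless has exponentially small probability in steady state. We also prove that the policy costs at most twice the optimum in every finite system with positive request and update rates.

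## I. Introduction

Content distribution networks keep copies of news items, feeds and product pages close to their users. The originals keep changing at a central server, so a copy loses value while it is stored. This loss can be measured by the age-of-version (AoV), the number of updates the copy has missed [2]. A cache must weigh it against the cost of fetching, and must also choose which contents to hold.

Koley and Singh [1] cast this problem as a restless multi-armed bandit (RMAB), proved indexability and computed the Whittle indices. Their index policy almost meets the relaxed lower bound in simulations. Its theoretical support is Whittle's conjecture [3] that index policies become optimal when the number of arms and the budget grow proportionally. We disprove the conjecture for this model. Three features shape the analysis:

1. *Continuous ages:* The large-system dynamics have delays that depend on the current eviction threshold.
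2. *Admission on request:* A content can enter the cache only when it is requested, so it reacts late to a fall of the threshold.
3. *Order of limits:* The average cost lets time grow before the catalogue does. Exponentially rare events can therefore determine it.

### A. Related Work

Abolhassani et al. [2], [4] solve fresh caching problems under probabilistic or average capacity constraints. The hard constraint is treated in [1], which has been extended to waiting costs [5] and to unreliable delivery [6]. In [5], asymptotic optimality is asserted by appeal to Whittle's conjecture. We consider the model of [1] and use its exact indices.

For finite-state arms, Weber and Weiss [7] prove asymptotic optimality when the mean-field dynamics have a globally attracting equilibrium. They also give a counterexample without that condition. Verloop [8] treats several classes. Gast et al. [9] obtain exponential convergence rates and exhibit attracting cycles. The counterexamples in [7], [9] are free to choose the transition laws of the arms. A content has only a request rate and an update rate, and we show that these cannot make a nondegenerate optimal equilibrium locally unstable.

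Recent work removes the global attractor condition by designing other policies [10]–[13], with the best rates obtained under local stability [11], [12]. These results do not cover the Whittle policy. Kriouile et al. [14] study its global optimality in an age-of-information model. Guha et al. [15] prove a factor-two guarantee for a modified index in a different family of bandits.

Our proof compares the exponential costs of entering and leaving an oscillating regime, an idea due to Freidlin and Wentzell [16]. We compute the growth of the oscillation by first-harmonic averaging [17]. The estimates needed for both steps are proved here.

### B. Our Contribution

1. Our main result is a finite-class instance in which the Whittle policy is not asymptotically optimal, from any initial state (Theorem 8). All its contents have positive update rates and share the same cost parameters.
2. We show that the policy, started at the relaxed optimum, remains nearly optimal for an exponentially long time with high probability (Theorem 7). This holds for every finite-class instance with a binding capacity and no class exactly at the admission threshold, including the instance of Theorem 8.
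3. We show that the policy is within a factor two of optimal for every catalogue size, cache size and set of positive rates (Theorem 3).

## II. System Model

A server holds $N$ contents. The cache holds $M$ of them at all times, where $1\le M<N$.

*Content and request dynamics:* Content $l$ is updated at rate $\lambda_l>0$ and requested at rate $r_l>0$, according to independent Poisson processes. The total request rate is $\beta=\sum_l r_l$. The cache does not observe the updates.

*Fetching and ageing costs:* A fetch costs $c_f$, and serving a cached copy costs $c_a$ times its AoV. After dividing costs by $c_f$ and replacing $\lambda_l$ by $c_a\lambda_l/c_f$, we may assume $c_f=c_a=1$. Serving a copy of age $\tau$ then costs $\lambda_l\tau$ in expectation.

*Actions:* On a hit, the cache serves its copy or refreshes it. On a miss, it fetches the content and discards one of the $M+1$ copies, possibly the new one. We write $V_{\rm opt}$ for the optimal long-run average cost.

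### A. The Whittle Index Policy

For a content with rates $(r,\lambda)$, define
$$\bar W(\tau)=r\left(1-\lambda\tau-r\lambda\tau^2/2\right),$$
and let $\tau^*$ be its positive root. By [1, Theorem 5], a copy of age $\tau\ge\tau^*$ has index $W(\tau)=0$. For $\tau<\tau^*$, the index $W=W(\tau)$ and an auxiliary variable $\tilde\tau\ge\tau$ solve
$$r\lambda\Big(\tilde\tau\tau-\frac{\tau^2}{2}\Big)-W\tau+\lambda\tilde\tau=1,\qquad 
\beta(\tilde\tau-\tau)+e^{-\beta(\tilde\tau-\tau)}-1=\frac{\beta W}{r\lambda}.\tag{1}$$
A newly fetched copy has index $W(0)$. On a hit, the policy refreshes if $\tau>\tau^*$. On a miss, it discards a copy of least index, breaking ties by a fixed order. Its average cost is $V_W$.

The policy forgets its initial state. Suppose that no request arrives for time $\max_l\tau_l^*$, and that the next $M$ requests are for $M$ prescribed distinct contents and span less than $\min_l\tau_l^*$. The cache then holds exactly the copies fetched on these requests. This pattern recurs almost surely. Hence $V_W$ does not depend on the initial state, and there is a stationary run on $\mathbb R$ whose state is a function of the past requests.

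The *price* $C(t)$ is the least index in the cache, taken right-continuous. It has two immediate properties.

- **(P1)** Every cached copy has index at least $C(t)$. A copy discarded at time $t$ has index at most $C(t)$.
- **(P2)** The price has no downward jumps. It falls no faster than the fastest-falling cached index.

### B. The Large System

An *instance* consists of finitely many classes $(\gamma_j,r_j,\lambda_j)$ and a number $\alpha>0$. Its $n$th system has $\lfloor\gamma_jn\rfloor$ contents of class $j$ and capacity $M=\lfloor\alpha n\rfloor$.

For $0\le c<r_j$, let $T_j(c)>0$ solve $\bar W_j(T)=c$. Set $T_j(c)=0$ for $c\ge r_j$. The instance is *regular* if there is a $C^*>0$, different from every $r_j$, such that
$$\sum_jX_j^*=\alpha,\qquad\text{where}\quad T_j=T_j(C^*),\quad f_j=\frac{\gamma_jr_j}{1+r_jT_j},\quad X_j^*=f_jT_j .$$
Thus the capacity binds, and no class lies exactly at the admission threshold.

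The relaxed optimum keeps each class-$j$ copy for time $T_j$. The classes with $r_j>C^*$ form the *core*. The others form the *fringe*, which the relaxed optimum never stores.

## III. Single Content Problem

**Lemma 1.** *For $0\le\tau<\tau^*$:*

(a) $0\le\bar W(\tau)-W(\tau)\le r\lambda(1+r\tau)/\beta$. *In particular, $W\le r$.*

(b) $0<-W'(\tau)\le r\lambda(2+r\tau)$. *For fixed $c>0$ and large $\beta$, also $-W'\ge r\lambda/2$ wherever $W\ge c$.*

(c) $W(\tau)\ge r^2\lambda(\tau^*-\tau)^2/2$.

*Proof:* See Appendix A. ∎

Keeping each copy for time $T=T(c)$, with holding cost $c$ per unit time, has average cost
$$\theta(c)=\frac{1+r\lambda T^2/2+cT}{T+1/r}.$$
This equals $r\lambda T+c$ for $c<r$, and $r$ otherwise.

**Lemma 2.** *Under the Whittle policy, let $H_k$ be the lifetimes, truncated at $\tau^*$, of the copies of one content fetched in $[0,t]$. For $c\ge0$, as $t\to\infty$, the cost of this content in $[0,t]$ satisfies*
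$$\mathbb E\Big[\text{cost}+c\sum_kH_k\Big]=\theta(c)t+\mathbb E\sum_k\Big[\frac{r\lambda}{2}\big(H_k-T(c)\big)^2+(c-r)^+H_k\Big]+O(1).\tag{2}$$

*Proof:* A request causes a fetch exactly when no copy of age at most $\tau^*$ is cached. The expected number of fetches is therefore $r(t-\mathbb E\sum_kH_k)+O(1)$. Equivalently, $\mathbb E\sum_k(H_k+1/r)=t+O(1)$.

The expected cost is $\mathbb E\sum_k(1+r\lambda H_k^2/2)+O(1)$. Finally, $1+r\lambda H^2/2+cH-\theta(c)(H+1/r)$ equals the summand on the right of (2). ∎

## IV. Performance Analysis

### A. A Bound for Every System

**Theorem 3.** *Order the contents so that $r_1\ge\dots\ge r_N$. Then*
$$V_W\le\sum_{l=1}^N\theta_l(0)+\sum_{l>M}r_l\le2V_{\rm opt}.$$

*Proof:* When a copy is discarded, mark its content with the index of that copy until the content's next request. A mark lasts for mean time $1/r$. By Lemma 1(c) and Lemma 2 with $c=0$, the difference $V_W-\sum_l\theta_l(0)$ is at most the time average of the sum of the marks.

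Fix a time and a level $c>0$, and suppose that some contents have marks at least $c$. Just after the latest of their discards, all of them were uncached. By (P1), the $M$ cached copies then had indices at least $c$. Since $W\le r$, the number of marks at least $c$ is at most
$$\big(\#\{l:r_l\ge c\}-M\big)^+=\#\{l>M:r_l\ge c\}.$$
Integrating over $c$ bounds the sum of the marks by $\sum_{l>M}r_l$.

Every policy misses at rate at least $\sum_{l>M}r_l$. Moreover, $\theta_l(0)=r_l\lambda_l\tau_l^*$ is the optimal cost of content $l$ without a capacity constraint [1, Theorem 2]. Each of the two sums is thus at most $V_{\rm opt}$. ∎

### B. Local Stability of the Optimum

**Lemma 4.** *For a regular instance,*
$$\frac{V_{\rm opt}}{n}\to\bar V:=\sum_j\gamma_j\theta_j(C^*)-C^*\alpha=\sum_jf_j\big(1+r_j\lambda_jT_j^2/2\big).$$

*Proof:* By [1, Theorem 2], the optimal single content cost with holding cost $c>0$ is $r$ if $c>W(0)$. If $c<W(0)$, it is $r\lambda\tilde\tau$, where $(\tau,\tilde\tau)$ solves (1) with $W=c$. At $c=C^*$ these values tend to $\theta(C^*)$ as $\beta\to\infty$. Lagrangian relaxation gives $\liminf V_{\rm opt}/n\ge\bar V$.

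For the converse we follow virtual timers, in the spirit of [10]. Fix $c>C^*$. A request that finds its content's timer idle starts it for time $T_j(c)$ and causes a fetch. The new copy replaces a copy whose timer was idle, its own old copy if there is one. If no slot is available, the content is fetched and discarded at each request until its timer expires.

The timers are independent, and the mean number running is at most $(\alpha-\epsilon)n$ for some $\epsilon>0$. By Chebyshev's inequality, the probability of finding no slot tends to zero. The cost divided by $n$ thus tends to $\sum_j\gamma_j(1+r_j\lambda_jT_j(c)^2/2)/(T_j(c)+1/r_j)$. Let $c\downarrow C^*$. ∎

Let $\mathcal A$ be the convolution algebra of complex measures on $[0,\infty)$ that consist of an atom at zero and an integrable density. Its norm is total variation. We identify its elements with their Laplace transforms. Define
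$$G_{r,T}(z)=\frac{z}{z+r(1-e^{-zT})},\qquad G_j=G_{r_j,T_j},$$
$$F=\sum_{j\in\text{core}}w_jG_j,\qquad w_j=\frac{f_j}{|\bar W_j'(T_j)|}=\frac{\gamma_j}{\lambda_j(1+r_jT_j)^2}.$$

**Lemma 5.** *We have $G_{r,T}\in\mathcal A$, and $y\,\mathrm{Im}\,G_{r,T}(iy)\ge0$ for real $y$. Moreover, $F$ is invertible in $\mathcal A$.*

*Proof:* By the Paley–Wiener theorem [18, Ch. 2], an element with a nonzero atom is invertible if its transform has no zero in $\mathrm{Re}\,z\ge0$.

For $z\ne0$ in this half-plane, $D(z)=z+r(1-e^{-zT})$ has nonnegative real part. The real part vanishes only if $D(z)=z$. So $D(z)/z$, whose value at zero is $1+rT$, is invertible, with inverse $G_{r,T}$. Also $\mathrm{Im}\,G_{r,T}(iy)=y\,\mathrm{Re}(1/D(iy))$.

For $z\ne0$, the sum $F(z)/z=\sum_jw_j/D_j(z)$ either has positive real part or equals $\sum_jw_j/z$. Finally, $F(0)>0$. ∎

Put $u(t)=C^*-C(t)$. Let $nX_j(t)$ be the number of cached copies of core class $j$, and let $nY(t)$ be the number of cached fringe copies. Let $nA_j$ be the counting process of class-$j$ misses.

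For a later change of measure, we allow the request rates of one core class, labelled $0$, to be multiplied by $1+\psi(t)$. Here $\psi$ is deterministic and $|\psi|\le1$. The indices are left unchanged. Set $\psi_0=\psi$, $\psi_j=0$ for $j\ne0$, and
$$\chi=f_0\,G_0*\mathbf 1_{[0,T_0]}*\psi .$$

The *core noise* on an interval is the largest oscillation there of the martingales
$$A_j(t)-\int^t r_j(1+\psi_j)\big(\lfloor\gamma_jn\rfloor/n-X_j\big)\,ds .$$
These have jumps $1/n$ and jump rates at most $2r_j\gamma_jn$. The exponential martingale inequality gives, for large $n$,
$$\mathbb P(\text{noise on an interval of length }L\text{ exceeds }\epsilon)\le e^{-cn},\tag{3}$$
where $c>0$ depends only on $\epsilon$, $L$ and the core. Throughout, dependence on the core includes dependence on $C^*$. Let $\sigma=\frac12\min_{j\in\text{core}}r_j\lambda_j$.

**Lemma 6.** *There are constants $K,B_0>0$ and a nonincreasing function $L(\cdot)$, depending only on the core, with the following property. Let $0<B\le B_0$ and $n\ge B^{-2}$. Suppose that on $[t-L(B),t]$:*

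- *the core noise is at most $B^2$, and $|\psi|\le B$;*
- *the indices of cached fringe copies fall at speed less than $\sigma$;*
- *$|u|\le B$, except possibly at time $t$.*

*Then*
$$|(F*u)(t)+Y(t)+\chi(t)|\le KB^2.\tag{4}$$
*For each core class $j$ and each $\tau\ge0$, the number of its cached copies of age at most $\tau$ at time $t$ is within $KBn$ of $nf_j\min(\tau,T_j)$.*

*Proof:* See Appendix B. ∎

The *cost rate* is the expected cost per unit time given the current cache state.

**Theorem 7.** *Start a regular instance with no fringe copies and with $nX_j^*+O(1)$ copies of each core class $j$, their ages evenly spaced over $[0,T_j]$. For every $\epsilon>0$ there is a $c>0$ such that the following holds for large $n$, with probability at least $1-e^{-cn}$. At all times $0\le t\le e^{cn}$, we have $|C(t)-C^*|\le\epsilon$, and the cost rate is at most $(1+\epsilon)V_{\rm opt}$.*

*Proof:* Extend the run to $t<0$ by setting $u=0$ and letting class-$j$ copies be fetched at evenly spaced times and dropped at age $T_j$. The proof of Lemma 6 uses (P1), (P2), the capacity identity and the noise bound. These hold for the artificial past up to $O(1/n)$, so the lemma applies with $\psi=0$.

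Take $B\le\min(\epsilon,B_0)$ so small that $K\|F^{-1}\|B<1$ and every fringe rate is below $C^*-B$. By (3) and a union bound, for small $c$ the noise is at most $B^2$ on all windows of length $L(B)$ ending by time $e^{cn}$, with the stated probability.

On this event, suppose that $|u|$ first reaches or exceeds $B$ at a time $t\le e^{cn}$. By (P1) and (P2), $Y=0$ up to and including $t$. Then (4) gives $|F*u|\le KB^2$ on $(-\infty,t]$. Hence $|u(t)|\le\|F^{-1}\|KB^2<B$, a contradiction.

The last assertion of Lemma 6 shows that the cost rate is $n(\bar V+O(B))$. Apply Lemma 4 and decrease $B$ if necessary. ∎

### C. Failure of Asymptotic Optimality

**Theorem 8.** *There is a regular instance for which*
$$\liminf_{n\to\infty}\frac{V_W}{V_{\rm opt}}>1 .$$
*Moreover, there are $\epsilon,L,c>0$ such that its stationary run satisfies, for large $n$,*
$$\mathbb P\big(|C(t)-C^*|\le\epsilon\text{ for all }t\in[-L,0]\big)\le e^{-cn}.\tag{5}$$

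*Remark 1:* The mechanism is as follows. Very popular contents return almost immediately after eviction, so they act as nearly deterministic clocks. When many of them expire together, the price dips. Fringe contents then enter, with a delay, and push the price back up. This evicts the late members of the group early and tightens the group. We choose a core that responds mainly at one frequency, so that this feedback can be computed.

**Lemma 9.** *For every $\eta\in(0,1)$ there is a core with $C^*=1$ and the following properties. It has a class $0$ with $\gamma_0>\alpha$ and $r_0T_0\le\eta^2$. Further,*
$$-F^{-1}(dt)=\mathrm{Re}\big(qe^{(i\omega-\mu)t}\big)\,dt+\rho(dt),$$
*where $\rho\in\mathcal A$ and, with $R=1+\|\rho\|$,*
$$|\omega-1|\le\eta,\qquad 0<|q|\le\eta,\qquad\Big|\frac{q}{|q|}-i\Big|\le\eta,\qquad0<\mu\le\frac{\eta^3|q|}{R}.\tag{6}$$

*Proof:* See Appendix C. ∎

*The instance:* Let $\eta$ be a sufficiently small absolute constant, and take the core of Lemma 9. Set
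$$g=\eta^2/R,\qquad P=2\pi/\omega,\qquad\nu_a=\eta a/R\quad(a>0).$$
Then $ga=\eta\nu_a$ and $\mu\le\eta g|q|$.

Add fringe classes $k=1,\dots,b/\Delta$. Class $k$ has size parameter $g\Delta$, request rate $1-k\Delta$ and update rate $\lambda_*>0$. The instance is regular, with $C^*=1$.

The constants are chosen in the order $b,a_0,t_1,\Delta,\lambda_*$, where the amplitude $a_0$ and the horizon $t_1$ appear in the proof below. A fringe copy is *young* if its age is at most $t_1$. By Lemma 1, we can take $\lambda_*$ so small that every young copy has index at least $r-\Delta$, falling at speed less than $\sigma$.

The *fringe noise* on an interval $I$ is
$$\sum_k\sup_{[s,s']\subset I}\Big|\tfrac1n\#\{\text{class-}k\text{ contents requested in }[s,s']\}-g\Delta\big(1-e^{-(1-k\Delta)(s'-s)}\big)\Big|.$$
Its mean tends to zero, by the law of large numbers and monotonicity in $s$ and $s'$. It depends on at most $n$ independent request processes, and changing one of them changes it by at most $1/n$. McDiarmid's inequality [19] therefore gives (3) for the fringe noise too. The exponent does not depend on $\Delta$ or $\lambda_*$, although the required size of $n$ may. From now on, *noise* means the larger of the two noises.

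In the stationary run, define
$$v=-F*u,\qquad Z(t)=q\int_{-\infty}^te^{(i\omega-\mu)(t-s)}v(s)\,ds,$$
$$\Phi(t)=\int_0^\infty e^{-\xi}\min\Big\{b,\Big(\inf_{[t-\xi,t]}u\Big)^+\Big\}\,d\xi .$$
Then $u=\mathrm{Re}\,Z+\rho*v$ exactly. Both $u$ and $v$ are right-continuous and are bounded by constants depending only on the core. By (P2),
$$0\le\Phi(t)\le\min\{b,u(t-)^+\}.\tag{7}$$

Given a window length $L_a$, call a time $t$ *$a$-good* if three conditions hold on $[t-L_a,t]$: the noise is at most $a^2$, $|\psi|\le\nu_a/(f_0T_0)$, and all cached fringe copies are young.

**Lemma 10.** *There are $b_0\in(0,1/2]$ and a nonincreasing function $a\mapsto L_a\ge1/\eta$, depending only on $\eta$ and the core, with the following property. Let $\sqrt\Delta\le a\le b\le b_0$ and $n\ge1/\Delta$. Suppose that $|v|\le\nu_a$ on $[t-L_a,t)$. Then:*

(a) $|u-\mathrm{Re}\,Z|\le\eta a$ *on* $[t-1/\eta,t)$.

(b) *If $t$ is $a$-good, then* $|v(t)-g\Phi(t)-\chi(t)|\le\eta^2\nu_a$.

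*Proof:* See Appendix D. ∎

Fix $b=b_0$. An $a$-good time is also $a'$-good for $a'\ge a$. In Lemma 11 and in steps (a) and (b) below, the constants in $O(\cdot)$ are absolute.

Define
$$\Psi(\phi)=\int_0^\infty e^{-\xi}\Big(\min_{[\phi-\xi,\phi]}\cos\Big)^+d\xi,\qquad\kappa=\int_{-\pi}^{\pi}\Psi(\phi)\sin\phi\,d\phi .$$
For $0<\phi<\pi$, the interval $[-\phi-\xi,-\phi]$ reaches farther from zero than $[\phi-\xi,\phi]$. Hence $\Psi(\phi)\ge\Psi(-\phi)$, strictly when $\phi<\pi/2$. So $\kappa>0$. This constant measures the delay of the fringe.

**Lemma 11.** *Let $a=|Z(t)|\in[\sqrt\Delta,b/2]$ and $n\ge1/\Delta$, and let $|v|\le\nu_a$ on $[t-L_a,t]$. Suppose that all times in $[t,t+P]$ are $a$-good and that $|\chi|\le2\eta^2\nu_a$ there. Then $|v|\le\nu_a$ on $[t,t+P]$, and*
$$|Z(t+P)|\ge(1+\kappa g|q|/2)\,a .$$

*Proof:* Write $Z(t)=ae^{i\phi}$. As long as $|v|\le\nu_a$, (6) and Lemma 10(a) give
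$$u(t+h)=a\cos(\phi+\omega h)+O(\eta a),\qquad-1/\eta\le h<P.\tag{8}$$
At a first time in $[t,t+P]$ with $|v|\ge\nu_a$, (7) would give $\Phi\le2a$. Lemma 10(b) would then give $|v|\le(2\eta+3\eta^2)\nu_a$. So there is no such time.

Insert (8) into the definition of $\Phi$. The cap $b$ is inactive. The range $\xi>1/\eta$ contributes $O(\eta a)$, and so does replacing $\omega\xi$ by $\xi$. Therefore
$$v(t+h)=ga\big(\Psi(\phi+\omega h)+O(\eta)\big),\qquad0\le h<P.$$
Using (6) and $\mu\le\eta g|q|$, we obtain
$$\begin{aligned}Z(t+P)&=e^{-\mu P}Z(t)+q\int_0^Pe^{(i\omega-\mu)(P-h)}v(t+h)\,dh\\&=Z(t)\Big[1+g|q|\Big(i\int_{-\pi}^{\pi}\Psi(x)e^{-ix}dx+O(\eta)\Big)\Big].\end{aligned}$$
The real part of $i\int\Psi(x)e^{-ix}dx$ is $\kappa$. The claim follows for small $\eta$. ∎

*Proof of Theorem 8:* We proceed in four steps.

**(a) The oscillation is hard to leave.** Put $a_1=b/4$. Our later choices will satisfy $\sqrt\Delta\le a_1$, with $t_1\ge2P$ a multiple of $P$. Let $\mathcal E_t$ be the event that $|Z(t)|\ge a_1$ and that, throughout $[t-L_{a_1},t]$, we have $|v|\le\nu_{a_1}$ and all cached fringe copies are young.

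Assume that $\mathcal E_t$ holds. Assume also that the noise is at most $a_1^2$ and $|\psi|\le\nu_{a_1}/(f_0T_0)$ on $[t-L_{a_1},t+P]$, and that $|\chi|\le2\eta^2\nu_{a_1}$ on $[t,t+P]$. We claim that $\mathcal E_{t+P}$ holds.

For $0<h\le P$ we have $Z(t-h)=e^{(\mu-i\omega)h}Z(t)+O(\eta a_1)$. By Lemma 10(a), $u<0$ at some time in $[t-P,t)$. The price then exceeds $1$, so no fringe copy is cached. Consequently, cached fringe copies have age at most $2P$ on $[t,t+P]$, and all these times are $a_1$-good.

Since $g\Phi\le gb=4\eta\nu_{a_1}$, Lemma 10(b) prevents $|v|$ from reaching $\nu_{a_1}$ on $[t,t+P]$. If $|Z(t)|\le b/2$, Lemma 11 gives $|Z(t+P)|\ge a_1$. Otherwise,
$$|Z(t+P)|\ge e^{-\mu P}b/2-|q|P\nu_{a_1}\ge a_1.$$
This proves the claim.

Under the stationary law we have $\psi=0$. By (3), $\mathbb P(\mathcal E_0\setminus\mathcal E_P)\le e^{-c_1n}$ for large $n$. The exponent $c_1$ is independent of $a_0,t_1,\Delta$ and $\lambda_*$. Stationarity gives
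$$\mathbb P(\mathcal E_{t_1}\setminus\mathcal E_0)=\mathbb P(\mathcal E_0\setminus\mathcal E_{t_1})\le(t_1/P)\,e^{-c_1n}.\tag{9}$$

**(b) A small perturbation starts the oscillation.** Choose a multiple $t_0$ of $P$ with $8\le|q|t_0\eta/R\le9$. For $0<a_0\le a_1/4$, let
$$\psi(t)=\frac{\nu_{a_0}}{2f_0T_0}\sin(\omega t)\,\mathbf 1_{[0,t_0]}(t).$$
Let $\tilde{\mathbb P}$ be the corresponding law of the requests. It agrees with $\mathbb P$ up to time zero. Fix $a_0$ so small that $|\psi|\le1$ and
$$\mathbb E\big[(d\tilde{\mathbb P}/d\mathbb P)^2\big]=\exp\Big(\lfloor\gamma_0n\rfloor r_0\int\psi^2\Big)\le e^{c_1n/2}.\tag{10}$$
This is possible because neither $t_0$ nor $c_1$ depends on $a_0$.

We have $T_0\le\eta^2$, and the Neumann series gives $\|G_0-1\|\le2\eta^2$. Hence
$$\big|\chi(t)-\tfrac12\nu_{a_0}\sin(\omega t)\mathbf 1_{[0,t_0]}(t)\big|\le2\eta^2\nu_{a_0}\quad\text{for all }t.\tag{11}$$

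Set $t_1=t_0+mP$, where $m\ge2$ satisfies $(1+\kappa g|q|/2)^ma_0\ge a_1$. Choose $\Delta\le a_0^2$ with $b/\Delta$ an integer, and then choose $\lambda_*$ as described above. The instance is now fixed.

Let $\mathcal Q$ be the event in (5). Take $\epsilon<\Delta$ small enough and $L\ge L_{a_0}$ large enough that $\mathcal Q$ implies
$$|v|\le\nu_{a_0}\text{ on }[-L_{a_0},0],\qquad|Z(0)|\le\eta a_0 .$$
This is possible because $v$ and $Z$ are convolutions of the bounded function $u$ with fixed finite measures. On $\mathcal Q$, the event $\mathcal E_0$ fails, and no fringe copy is cached during $[-L,0]$.

Suppose that $\mathcal Q$ holds and that the noise on $[-L_{a_0},t_1]$, defined with this $\psi$, is at most $a_0^2$. Then every time in $[0,t_1]$ is $a_0$-good.

On $[0,t_0]$, as long as $|v|\le\nu_{a_0}$, we have $|Z|\le10a_0$ and $\Phi\le11a_0$. Lemma 10(b) and (11) give
$$v(t)=\nu_{a_0}\big(\tfrac12\sin\omega t+O(\eta)\big).$$
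So $|v|<\nu_{a_0}$ throughout $[0,t_0]$. Since $\mu t_0\le9\eta^2$,
$$|Z(t_0)|=\tfrac14|q|t_0\nu_{a_0}+O(\eta a_0)\in[a_0,3a_0].$$

Now apply Lemma 11 to successive periods until $|Z|\ge a_1$. This takes at most $m$ periods, during which $|v|\le\nu_{a_1}$. Thus $\mathcal E_t$ holds at the end of the last of them. Step (a) then gives $\mathcal E_{t_1}$.

**(c) Comparison of the two exponents.** By step (b), (3), the Cauchy–Schwarz inequality, (9) and (10), there is a $c_2>0$ such that
$$\mathbb P(\mathcal Q)=\tilde{\mathbb P}(\mathcal Q)\le e^{-c_2n}+\tilde{\mathbb P}(\mathcal E_{t_1}\setminus\mathcal E_0)\le e^{-c_2n}+\sqrt{t_1/P}\;e^{-c_1n/4}.$$
This proves (5).

**(d) Near-optimal cost would make $\mathcal Q$ likely.** Sum (2) with $c=1$ over all contents. The lifetimes add up to at most $Mt+O(1)$. Letting $t\to\infty$ gives
$$V_W\ge n\bar V-O(1)+\frac{r_0\lambda_0}{2}\,\mathbb E\sum(H-T_0)^2,$$
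where the sum is over the class-$0$ copies fetched in one unit of time in the stationary run.

Suppose that $V_W/n\to\bar V$ along a subsequence, and fix a small $\epsilon'>0$. Among the class-$0$ copies fetched in any fixed interval, the expected number with $|H-T_0|>\epsilon'$ is $o(n)$. On the other hand, at least $(\gamma_0-\alpha)n-1$ class-$0$ contents are uncached at all times. So the interval contains $\Omega(n)$ class-$0$ fetches with probability tending to one.

Hence, for each fixed $s$, with probability tending to one some class-$0$ copy fetched in $[s-T_0-\epsilon',s-T_0]$ has $|H-T_0|\le\epsilon'$. Since $0<T_0<\tau_0^*$, this copy is evicted at a time $s'$ with $|s'-s|\le2\epsilon'$. Its index at that time is
$$C(s'-)=1+O(\epsilon'+1/n).$$

Apply this on a grid of mesh $\epsilon'$ in $[-L-1,1]$. By (P2) and Lemma 1(b), $C(t)+\Lambda t$ is nondecreasing for some $\Lambda$ independent of $n$. Therefore $|u|=O(\epsilon'+1/n)$ on all of $[-L,0]$, with probability tending to one. For small $\epsilon'$ this gives $\mathbb P(\mathcal Q)\to1$, contradicting (5).

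Thus $\liminf V_W/n>\bar V$, and Lemma 4 completes the proof. ∎

*Remark 2:* Theorems 7 and 8 both hold for this instance, so the limits in time and in system size do not commute. For large $n$, a simulation of polynomial length started at the relaxed optimum would, with high probability, show nearly optimal cost rates throughout.

## V. Conclusion

We have shown that Whittle's conjecture is false for dynamic content caching with finitely many classes (Theorem 8), although the optimal equilibrium of every regular instance persists for an exponentially long time (Theorem 7). The failure is caused by contents that the relaxed optimum never stores. They sustain an oscillation of the price that is easier to enter than to leave. In every finite system, the loss is at most a factor two (Theorem 3).

Our instance has many classes and widely separated rates, and the proof gives no numerical value for its loss. The worst-case asymptotic ratio over regular instances lies in $(1,2]$ and remains to be determined. Our results also leave open whether the policy is asymptotically optimal for Zipf popularities with a common update rate, the setting simulated in [1].

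## Appendix

### A. Proof of Lemma 1

Put $y=\beta(\tilde\tau-\tau)$ and $\vartheta=1-e^{-y}$. Eliminating $\tilde\tau$ from (1) gives
$$W=\frac{r\lambda}{\beta}(y-\vartheta)=\bar W(\tau)-\frac{r\lambda}{\beta}(1+r\tau)\vartheta.\tag{12}$$
This proves (a), and shows that $y>0$ for $\tau<\tau^*$.

Differentiating both identities in (12), we get
$$-W'=\frac{r\lambda(1+r\tau)+r^2\lambda\vartheta/\beta}{1+(1+r\tau)(1-\vartheta)/\vartheta}.$$
Now $r\le\beta$, and $\vartheta\to1$ uniformly on $\{W\ge c\}$ as $\beta\to\infty$. This proves (b).

For (c), let $d=\tau^*-\tau$ and $x=\vartheta/\beta$. Since $y-\vartheta\ge\vartheta^2/2$, (12) gives
$$(1+r\tau)(d-x)+\frac{rd^2}{2}=\frac{W}{r\lambda}\ge\frac{\beta x^2}{2}\ge\frac{rx^2}{2}.$$
This forces $x\le d$, and so $W/(r\lambda)\ge rd^2/2$. ∎

### B. Proof of Lemma 6

All constants depend only on the core, and $j$ ranges over the core. Taking $B_0$ small also makes $n$ large.

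Choose $\ell\ge\max_j\tau_j^*$, nonincreasing in $B$, such that each $G_j$ has total variation at most $B^2$ on $(\ell,\infty)$. Set $L(B)=6\ell$. The price is positive on the window, so no refresh occurs there. Define
$$x_j=X_j-X_j^*,\qquad S_j(s,c)=A_j(s)-A_j(s-T_j(c)).$$

Over a subinterval of length $h$, $A_j$ increases by $O(h+B^2)$. We let the index of a discarded copy continue to evolve with its age. By Lemma 1(a), for $c$ near $C^*$, the quantity $nS_j(s,c)$ is within $O(nB^2)$ of the number of class-$j$ copies, discarded or not, whose index at time $s$ exceeds $c$. The same holds with "is at least $c$". The noise bound also gives
$$S_j(s,C^*)=X_j^*+\int_{s-T_j}^s\big(f_j\psi_j-r_j(1+\psi_j)x_j\big)+O(B^2).\tag{13}$$

*Step 1: A first-order bound.* For $s\in[t-5\ell,t)$, (P1) gives $X_j(s)=S_j(s,C^*)+O(B)$. By (13),
$$x_j(s)+r_j\int_{s-T_j}^sx_j=O(B).$$
The left side is bounded at all times, and convolving it with $G_j$ returns $x_j$. So $x_j=O(B)$ on $[t-4\ell,t)$. For $s,s'\in[t-4\ell,t]$ it follows that
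$$A_j(s')-A_j(s)=(f_j+O(B))(s'-s)+O(B^2).\tag{14}$$

*Step 2: The price at time $t$.* By (P2), $u(t)\le B$. By (14), at least two core copies have indices in $(C^*+B,C^*+2B]$ at time $t$. By (P1), none was discarded before $t$, and at most one is discarded at $t$. So $|u(t)|\le2B$. Together with (P1) and (14), this proves the assertion about ages.

*Step 3: Almost no discarded copy lies above the current price.* Fix $s\in[t-\ell,t]$ and define
$$\bar C=\max_{s-\ell\le s'\le s}\big\{C(s')-\sigma(s-s')\big\}.$$
The price is upper semicontinuous, so the maximum is attained at some $s_0=s-h$. Also $|\bar C-C^*|\le2B$.

By Lemma 1(b), a core copy whose index at $s$ exceeds $\bar C$ has been above the price ever since it was fetched. It is therefore still cached. This gives
$$S_j(s,\bar C)-O(B^2)\le X_j(s)\le S_j(s,C(s))+O(B^2).\tag{15}$$
The upper bound also holds at time $s_0$.

For $s_0<s'\le s$ we have $C(s')\le C(s_0)-\sigma(s'-s_0)$. Fringe indices fall more slowly than this, so every fringe copy cached at $s_0$ is still cached at $s$. Hence $\sum_jX_j(s)\le\sum_jX_j(s_0)$. By (15) and (14),
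$$\begin{aligned}O(B^2)&\ge\sum_j\big[S_j(s,C(s_0)-\sigma h)-S_j(s_0,C(s_0))\big]\\&=\sum_jf_j\big[T_j(C(s_0)-\sigma h)-T_j(C(s_0))\big]+O(Bh+B^2).\end{aligned}$$
The last sum is at least a positive constant times $h$. So $h=O(B^2)$. By (P2),
$$0\le\bar C-C(s)\le C(s_0)-C(s)=O(B^2).$$

*Step 4: Linearization.* Step 3, (15) and (14) give, on $[t-\ell,t]$,
$$X_j(s)=S_j(s,C(s))+O(B^2)=S_j(s,C^*)+w_ju(s)+O(B^2).$$
Substituting (13),
$$x_j(s)+r_j\int_{s-T_j}^sx_j=w_ju(s)+f_j\int_{s-T_j}^s\psi_j+O(B^2).$$
Convolve with $G_j$, evaluate at $t$ and sum over $j$. The times before $t-\ell$ contribute an error $O(B^2)$. Since $\sum_jx_j+Y=O(1/n)$, we obtain (4). ∎

### C. Proof of Lemma 9

Any $r>1$, $T>0$ and weight $w>0$ are realized by a core class with $C^*=1$. Indeed, take
$$\lambda=\frac{1-1/r}{T+rT^2/2},\qquad\gamma=w\lambda(1+rT)^2,\tag{16}$$
and let $\alpha=\sum_jX_j^*$. It therefore suffices to construct $F$ as a positive combination of functions $G_{r,T}$.

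*Step 1: Slowly decaying modes.* For $\delta>0$, an integer $k$ and $\mathrm{Re}\,d>0$, let
$$e_{k,d}(z)=\frac{\delta}{z-ik+\delta d}.$$
Its density is $\delta e^{(ik-\delta d)t}$, and its norm is $1/\mathrm{Re}\,d$. As $\delta\to0$, with the other quantities fixed, the following hold in $\mathcal A$:
$$Ae_{k,d}=A(ik)e_{k,d}+o(1)\quad(A\in\mathcal A),\qquad e_{k,d}\,e_{k',d'}=o(1)\quad(k\ne k'),$$
$$(d'-d)\,e_{k,d}\,e_{k,d'}=e_{k,d}-e_{k,d'}.\tag{17}$$
For the first relation, translating the density by $x$ multiplies it by $e^{-ikx}$, up to $o(1)$ in $L^1$. Integrate against $A(dx)$ and use dominated convergence. The other two relations follow from partial fractions.

Now change variables to $\tau=\delta t$, average over the fast phase and apply Parseval's identity. For a finite sum over distinct $k$, this gives
$$\limsup_{\delta\to0}\Big\|\sum_kc_ke_{k,d_k}\Big\|\le\int_0^\infty\Big(\sum_k|c_k|^2e^{-2\tau\,\mathrm{Re}\,d_k}\Big)^{1/2}d\tau.\tag{18}$$
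The same holds with both sides restricted to an interval of $\tau$. Define
$$\epsilon_J=\int_0^\infty\Big(\sum_{|k|>J}k^2e^{-2k^2\tau}\Big)^{1/2}d\tau.$$
The integrand is $O(\tau^{-3/4})$ near zero and decays exponentially at infinity. Thus $\epsilon_0<\infty$ and $\epsilon_J\to0$.

*Step 2: A very popular class.* Let $T=2\pi-1/r$ and $\delta=1/(4\pi r^2)$. We claim that
$$\lim_{m\to\infty}\limsup_{r\to\infty}\Big\|\frac{G_{r,T}}{2r}-\sum_{1\le|k|\le m}ik\,e_{k,k^2}\Big\|=0.\tag{19}$$

The function with transform $1/D(z)=1/(z+r-re^{-zT})$ is
$$p(t)=\sum_{0\le l\le t/T}e^{-r(t-lT)}\frac{(r(t-lT))^l}{l!},$$
and $G_{r,T}$ is a unit atom plus $p'(t)\,dt$. Fix $\varepsilon\in(0,1)$, and split time at $\tau=\delta t=\varepsilon$.

For $l\ge1$, the $l$th term of $p$ is unimodal with maximum at most $l^{-1/2}$. So $G_{r,T}/(2r)$ has total variation $O(\sqrt\varepsilon+1/r)$ on $\tau\le\varepsilon$. By (18), the sum in (19) has limiting total variation $O(\varepsilon^{1/4})$ there, uniformly in $m$.

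For $\tau\ge\varepsilon$ we use the zeros $z_k$ of $D$. The numbers $T(r+z_k)$, $k\in\mathbb Z$, are the values of the branches of the Lambert function at $rTe^{rT}$ [20]. In particular, $z_0=0$, $z_{-k}=\bar z_k$, and
$$z_kT+\log(1+z_k/r)=2\pi ik,\qquad(2k-1)\pi<T\,\mathrm{Im}\,z_k<2k\pi\quad(k\ge1).$$

Write $z_k=-x+iy$ for $k\ne0$. Then $|k|/2\le|y|\le2|k|$, and $x>0$ by the proof of Lemma 5. From $|r+z_k|=re^{xT}$ we obtain $|r+z_k|\ge r$ and $xT\le|z_k|/r$. Hence $|z_k|\le4|k|$. The same identity gives
$$e^{4\pi x}\ge e^{2xT}+\frac{2x}{r}\ge1+\frac{k^2}{4r^2}.\tag{20}$$
For fixed $k$, expanding the logarithm gives $z_k=ik-\delta k^2+O(r^{-3})$.

The function $p$ solves the retarded equation $p'(t)=r(p(t-T)-p(t))$. For $t>3T$ it equals the sum of the residues of $e^{zt}/D(z)$ [21, Ch. 4]. Thus, for $r^2\ge2/\varepsilon$, the density of $G_{r,T}/(2r)$ in the variable $\tau\ge\varepsilon$ is
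$$\sum_{k\ne0}\frac{2\pi r\,z_k}{1+T(r+z_k)}\,e^{z_k\tau/\delta}.$$
By (20), its $k$th term is bounded by a constant times
$$|k|\big(1+k^2/(4r^2)\big)^{-r^2\tau}\le|k|\big(1+\varepsilon k^2/8\big)^{-2\tau/\varepsilon}.$$
This bound is summable in $k$ and integrable over $\tau\ge\varepsilon$. It also justifies the termwise differentiation.

For fixed $k$ and $\tau$, the $k$th term differs from $ike^{ik\tau/\delta-k^2\tau}$ by $o(1)$. By dominated convergence, the limit superior in (19) is at most
$$O(\varepsilon^{1/4})+\sum_{|k|>m}e^{-k^2\varepsilon}/|k|.$$
Let $m\to\infty$ and then $\varepsilon\to0$. This proves (19).

*Step 3: Classes that damp the harmonics.* Fix $J\ge2$ with $6(1/J+\epsilon_J)\le\eta^3/2$. For $2\le k\le J$, take $T=(2\pi-\varphi)/k$ with $\varphi=\arcsin(k/r)$. As $r\to\infty$,
$$\mathrm{Im}\,G_{r,T}(ik)=\frac{k}{r(1-\cos\varphi)}\to\infty,\qquad G_{r,T}(i)\to0.$$
So we can fix functions $G^{(k)}$ of this form with $\mathrm{Im}\,G^{(k)}(ik)\ge J^2$ and $|G^{(k)}(i)|\le1/J$. Set
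$$F_b=1+\frac1Q\sum_{k=2}^JG^{(k)},\qquad h_k=F_b(ik).$$
Fix $Q\ge24/\eta^3$ so large that $\|F_b-1\|\le\eta/4$. Then $\|F_b^{-1}\|\le2$, $\frac12\le|h_k|^2\le2$ and $|h_1-1|\le1/Q$. By Lemma 5, $k\,\mathrm{Im}\,h_k\ge0$ for all $k$, and $|\mathrm{Im}\,h_k|\ge J^2/Q$ for $2\le|k|\le J$.

*Step 4: Inversion.* Add the class of Step 2, to obtain $\tilde F=F_b+QG_{r,2\pi-1/r}/(2r)$. Define
$$d_k=k^2+\frac{ikQ}{h_k},\qquad U=F_b^{-1}-\sum_{1\le|k|\le m}\frac{ikQ}{h_k^2}\,e_{k,d_k}.$$
Here $\mathrm{Re}\,d_k=k^2+Qk\,\mathrm{Im}\,h_k/|h_k|^2\ge k^2$. By (18), $\limsup_{r\to\infty}\|U\|\le2+2Q\epsilon_0$, uniformly in $m$. By Step 1,
$$\Big(F_b+\sum_kikQ\,e_{k,k^2}\Big)U=1+\sum_k\frac{ikQ}{h_k}\Big[e_{k,k^2}-e_{k,d_k}-(d_k-k^2)e_{k,k^2}e_{k,d_k}\Big]+o(1),$$
with sums over $1\le|k|\le m$. Every bracket vanishes by (17). By (19), choosing first $m$ and then $r$ large makes $\|\tilde FU-1\|$ arbitrarily small. The Neumann series then makes $\|\tilde F^{-1}-U\|$ arbitrarily small.

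The terms $k=\pm1$ of $-U$ together have density $\mathrm{Re}(qe^{(i\omega-\mu)t})$, where
$$q=2iQ\delta/h_1^2,\qquad\mu=\delta\,\mathrm{Re}\,d_1\in[\delta,3\delta],\qquad\omega=1-\delta\,\mathrm{Im}\,d_1 .$$
For large $r$, the first three conditions in (6) hold, and $\mu/|q|\le3/Q$.

Each term with $2\le|k|\le J$ has norm at most $1/|\mathrm{Im}\,h_k|\le Q/J^2$. By (18), the sum of the terms with $|k|>J$ has norm at most $2Q\epsilon_J+o(1)$.

Finally, replace the summand $1$ in $\tilde F$ by $G_{2,T_0}$, and call the result $F$. This adds class $0$, with $r_0=2$ and weight $1$. As $T_0\to0$, we have $G_{2,T_0}\to1$ in $\mathcal A$, so $F^{-1}\to\tilde F^{-1}$. By (16), $\gamma_0\to\infty$ while $X_0^*\to1$. Hence $\gamma_0>\alpha$ and $r_0T_0\le\eta^2$ for small $T_0$.

Choose $m$, $r$ and $T_0$ so that the approximation errors total at most $1$. Then $R\le4+2Q(1/J+\epsilon_J)$, and
$$\frac{\mu R}{|q|}\le\frac{12}{Q}+6\Big(\frac1J+\epsilon_J\Big)\le\eta^3.$$
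This is the last condition in (6). ∎

### D. Proof of Lemma 10

Constants here depend only on $\eta$ and the core. Put $B=K_0a$, where $K_0=1+\|F^{-1}\|+1/(f_0T_0)$, and require $b_0\le\min(1/2,B_0/K_0)$.

Recall that $v$ is bounded and that $F^{-1}$ and $\rho$ are finite measures. We can therefore choose $L_a\ge\max(L(B),1/\eta)$, nonincreasing and with $e^{-L_a/2}\le a^2$, so large that the hypothesis on $v$ implies
$$|u|\le(\|F^{-1}\|+1)\nu_a\le B\ \text{ on }[t-L(B),t),\qquad|\rho*v|\le R\nu_a=\eta a\ \text{ on }[t-1/\eta,t).$$
The second bound is (a).

If $t$ is $a$-good, the first bound and Lemma 6 give
$$v(t)=Y(t)+\chi(t)+O(a^2).\tag{21}$$
It remains to estimate $Y(t)$. Define
$$\zeta(x)=\sup\Big\{\xi\in[0,L_a]:\inf_{[t-\xi,t]}u>x\Big\},\qquad\sup\emptyset=0.$$
This function is nonincreasing, and it vanishes for $x\ge B$.

A young copy of fringe class $k$ has index in $[1-(k+1)\Delta,\,1-k\Delta]$. By (P1), a content of this class satisfies the following.

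- It is cached at $t$ if it was requested in $(t-\zeta((k+1)\Delta),t]$.
- If it is cached at $t$, then it was requested in $[t-\zeta((k-1)\Delta),t]$, unless $\zeta((k-1)\Delta)=L_a$.

The exceptional case contributes an error of at most $e^{-L_a/2}$. Hence, by the noise bound, $Y(t)$ lies between the two sums
$$\sum_kg\Delta\Big(1-e^{-(1-k\Delta)\,\zeta((k\pm1)\Delta)}\Big),$$
up to an error $O(a^2)$.

Replacing $1-k\Delta$ by $1$ changes the $k$th bracket by at most $k\Delta$. Only the terms with $k\Delta\le B+\Delta$ are nonzero, so the total change is $O(a^2)$. The resulting expressions are shifted Riemann sums of a bounded monotone function, with mesh $\Delta\le a^2$. Therefore
$$Y(t)=g\int_0^b\big(1-e^{-\zeta(x)}\big)\,dx+O(a^2)=g\Phi(t)+O(a^2),$$
where the last equality follows from Fubini's theorem.

With (21), this gives $v(t)=g\Phi(t)+\chi(t)+O(a^2)$. For small enough $b_0$, the error is at most $\eta^3a/R=\eta^2\nu_a$ for all $a\le b_0$. This proves (b). ∎
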